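# EXACT DISTRIBUTION-FREE STRONG LAWS FOR TRUNCATED WEIGHTED EMPIRICAL PROCESSES IN $\mathbb R^d$: A PARITY AND DIVISIBILITY DICHOTOMY

Claude

*Autonomous unpublished manuscript*

Key words and phrases: weighted empirical process, Glivenko-Cantelli theorem, law of the iterated logarithm, lower class, least favourable distribution.

## 1. INTRODUCTION AND MAIN RESULTS

Let $X_1,X_2,\ldots$ be independent random vectors in $\mathbb R^d$ with common law $\mu$ and distribution function (df) $F$, and put
$$F_n(t)=n^{-1}\#\{i\le n: X_i\le t\},\qquad t\in\mathbb R^d.$$
Inequalities between vectors, and the maximum $\vee$, are taken componentwise. For $\alpha\in[0,1/2]$, let $Q_{1-\alpha}$ consist of the measurable functions $q:[0,1]\to[0,\infty)$ which are bounded away from $0$ on every $[\delta,1]$, $\delta>0$, and for which $q(\sigma)/\sigma^{1-\alpha}$ is non-increasing near $0$. For fixed $k\in\mathbb N$ and $q\in Q_{1-\alpha}$ we study
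$$(1.1)\qquad W_n(t)=\begin{cases}\left(\dfrac{n}{2\log\log n}\right)^{\alpha}\dfrac{F_n(t)-F(t)}{q(F(t))}&\text{if } nF_n(t)\ge k,\\[2mm] 0&\text{otherwise.}\end{cases}$$
(Throughout, $0/0$ is read as $0$.) For $d=1$ and uniform $F$, Einmahl and Mason ([6], Theorem 2) proved that $W_n$ obeys a Glivenko-Cantelli theorem ($\alpha<1/2$) or a functional law of the iterated logarithm ($\alpha=1/2$) exactly when
$$(1.2)\qquad \int_0^{e^{-e}}\frac{\sigma^{k-1}}{q(\sigma)^{k/(1-\alpha)}(\log\log(1/\sigma))^{k\alpha/(1-\alpha)}}\,d\sigma<\infty .$$
They point out ([6], Remark 1) that on the line $F$ may be arbitrary. Their results for $d\ge2$ concern the untruncated process and require a continuous density on the cube, bounded away from $0$ and $\infty$. In each of their supremum laws the critical weight is $\sigma^{1-\alpha}$, up to logarithms.

The aim of this paper is to find exactly how much of the distribution-free theorem on the line survives for $d\ge2$. Write
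$$m=\lfloor d/2\rfloor .$$
For $k\le m$, no weight that tends to $0$ at $0$ is admissible for all $F$. For $k>m$, the critical power drops from $1-\alpha$ to $(1-\alpha)(1-m/k)$. What happens at the critical power depends on the arithmetic of $d$ and $k$. Call the pair $(d,k)$

- *regular* if $d$ is odd or $m$ divides $k$;
- *exceptional* if $d$ is even and $m$ does not divide $k$.

For regular pairs the criterion is an integral test like (1.2). For exceptional pairs it is a weaker, pointwise condition.

Weighted processes under general distributions were studied by Alexander [2] and by Giné and Koltchinskii [7], who remove the sets of small probability by a deterministic cut-off. The cut-off in (1.1) is random. It is located at
$$M_{k,n}=\inf\{F(t):nF_n(t)\ge k\}=\min_{i_1<\dots<i_k\le n}F(X_{i_1}\vee\dots\vee X_{i_k}),$$
the least probability of an orthant that holds $k$ observations ($M_{k,n}=\infty$ for $n<k$). For $d=1$ and continuous $F$ this is a uniform order statistic, whose lower classes were found by Kiefer [10]. For $d=k=2$ and the uniform law on the antidiagonal it is a minimal spacing, treated by Devroye [5]. For a given law, Latała and Zinn ([13], Theorem 3) have a general recursive criterion for events of this kind, in terms of the measures of sections. It does not say which behaviour orthants can exhibit. Our first theorem determines the worst case.

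**THEOREM 1.** Let $d\ge2$, let $k>m$ be fixed, and let $\{a_n\}$ be non-negative and non-increasing. Consider the condition
$$(1.3)\qquad\begin{cases}\sum_n n^{k-1}a_n^{k-m}<\infty&\text{if $(d,k)$ is regular,}\\ \sup_n n^{k}a_n^{k-m}<\infty&\text{if $(d,k)$ is exceptional.}\end{cases}$$
If (1.3) holds, then $P(M_{k,n}\le a_n\text{ i.o.})=0$ for every df $F$ on $\mathbb R^d$. If (1.3) fails, then there is an $F$ with a bounded, strictly positive $C^\infty$ density on $\mathbb R^d$ for which $P(M_{k,n}<a_n\text{ i.o.})=1$.

To state the result for $W_n$, put
$$\psi(\sigma)=\frac{\sigma^{k-m}}{q(\sigma)^{k/(1-\alpha)}(\log\log(1/\sigma))^{k\alpha/(1-\alpha)}},\qquad 0<\sigma\le e^{-e}.$$
Let $B(\mathbb R^d)$ be the space of bounded functions on $\mathbb R^d$ under the supremum norm, and let
$$H_F=\Big\{t\mapsto\int_{\{x\le t\}}g\,d\mu:\ \int g\,d\mu=0,\ \int g^2d\mu\le1\Big\}.$$
We say that *the strong law holds for $F$* if, almost surely,

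- in case $\alpha<1/2$: $\sup_t|W_n(t)|\to0$;
- in case $\alpha=1/2$: $\{W_n\}$ is relatively compact in $B(\mathbb R^d)$, and its limit points are exactly the functions $f/q(F)$, $f\in H_F$.

**THEOREM 2.** Let $d\ge2$, $k>m$ fixed, $\alpha\in[0,1/2]$ and $q\in Q_{1-\alpha}$. Consider the condition
$$(1.4)\qquad\begin{cases}\int_0^{e^{-e}}\psi(\sigma)\,\sigma^{-1}d\sigma<\infty&\text{if $(d,k)$ is regular,}\\ \limsup_{\sigma\downarrow0}\psi(\sigma)<\infty&\text{if $(d,k)$ is exceptional.}\end{cases}$$
If (1.4) holds, then the strong law holds for every df $F$ on $\mathbb R^d$. If (1.4) fails, then there is an $F$ with a bounded, strictly positive $C^\infty$ density on $\mathbb R^d$ for which
$$(1.5)\qquad \limsup_{n\to\infty}\ \sup_t|W_n(t)|=\infty\qquad\text{a.s.}$$

Setting $m=0$ in the first line of (1.4) gives back (1.2). Two corollaries make the dichotomy concrete.

**COROLLARY 1.** Let $d\ge2$ and $k>m$. If $(d,k)$ is exceptional, then for every $F$
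$$\lim_{n\to\infty}n^{k}M_{k,n}^{k-m}=\infty\qquad\text{a.s.}$$
If $(d,k)$ is regular, then for some $F$ with a positive $C^\infty$ density
$$\liminf_{n\to\infty}\,(\log n)\,n^{k}M_{k,n}^{k-m}=0\qquad\text{a.s.}$$

**COROLLARY 2.** In the setting of Theorem 2, suppose that near $0$
$$q(\sigma)=\sigma^{(1-\alpha)(1-m/k)}(\log(1/\sigma))^{\beta}(\log\log(1/\sigma))^{-\alpha}.$$
For regular $(d,k)$, the strong law holds for all $F$ if and only if $\beta>(1-\alpha)/k$. For exceptional $(d,k)$, it holds for all $F$ if and only if $\beta\ge0$.

For example, take $\alpha=0$ and $k=3$. The critical power is $1/3$ in both $\mathbb R^4$ and $\mathbb R^5$. The weight $\sigma^{1/3}$ is admissible for every distribution on $\mathbb R^4$, whereas on $\mathbb R^5$ even $(\sigma\log(e/\sigma))^{1/3}$ can fail.

Some remarks close this section. The proofs are in Section 2.

**Remark 1.** The restriction $k>m$ cannot be relaxed. The law constructed in Proposition 3 for the pair $(d,2m)$ is a mixture of uniform laws on $m$ segments. Its df is continuous and vanishes at the maximum of $m$ points taken one from each segment. Hence, for $k\le m$, almost surely $M_{k,n}=0$ for all large $n$. If $q(\sigma)\to0$ as $\sigma\downarrow0$, then $\sup_t|W_n(t)|=\infty$ for these $n$.

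**Remark 2.** The smooth examples depend on $\{a_n\}$ or on $q$, but they are generic in the sense of Baire category (Proposition 4). They have unbounded support, and we make no claim about bounded densities on the cube. For regular pairs the proofs also give one explicit continuous, singular df $G^*$ that serves for all sequences violating (1.3) and all weights violating (1.4).

**Remark 3.** The exponent $\lfloor d/2\rfloor$ is familiar in computational geometry, where it governs the number of maximal empty orthants; see Boissonnat, Sharir, Tagansky and Yvinec [3] and Kaplan, Rubin, Sharir and Verbin [8]. Proposition 1 is a probabilistic form of that bound, in the spirit of Clarkson and Shor [4], and the $m$ segments are the usual extremal configuration. Encoding boxes as points below an orthant is standard in range searching; see Afshani, Arge and Larsen [1]. Discarding points with large sections, as in Proposition 2, is the device of [13]. The main new steps concern the case where $m$ does not divide $k$. They are the summability over scales in Proposition 2 and the balanced systems of boxes in Proposition 3.

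## 2. PROOFS

We use three known results. Below, $C$ and $c$ denote positive constants that may change from line to line.

**FACT 1.** (Kiefer [9].) There are $C,c$, depending only on $d$, such that $P(n^{1/2}\sup_t|F_n(t)-F(t)|>x)\le Ce^{-cx^2}$ for all $F$, $n$ and $x>0$.

**FACT 2.** (Wichura [14]; Kuelbs and Dudley [11].) For every $F$, the sequence $\xi_n=(n/(2\log\log n))^{1/2}(F_n-F)$ is almost surely relatively compact in $B(\mathbb R^d)$, and its set of limit points is $H_F$.

**FACT 3.** (Lévy-Ottaviani inequality; see [12], Section 1.1.) The partial sums $S_i$ of independent random vectors in a separable Banach space satisfy $P(\max_{i\le n}\|S_i\|>3y)\le3\max_{i\le n}P(\|S_i\|>y)$.

We also need two elementary observations. First, for a finite measure $\rho$ on $\mathbb R$ and $s\ge0$,
$$(2.1)\qquad\rho\{y:\rho((-\infty,y])\le s\}\le s .$$
Second, let $F^{(1)},\dots,F^{(d)}$ be the margins of $F$. By Sklar's theorem the $X_i$ can be realized as componentwise quantile transforms of i.i.d. vectors $U_i$ with uniform margins. Then
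$$(2.2)\qquad X_i\le t\iff U_i\le(F^{(1)}(t_1),\dots,F^{(d)}(t_d)).$$
In particular, passing from the $X_i$ to the $U_i$ cannot increase $M_{k,n}$.

**PROOF OF THEOREM 1.** The direct half rests on Propositions 1 and 2, and the converse on Propositions 3 and 4.

Call $(x_1,\dots,x_k)\in(\mathbb R^d)^k$ an *$s$-chain* if $F(x_1\vee\dots\vee x_k)\le s$ and each $x_i$ with $i>m$ exceeds $x_1\vee\dots\vee x_{i-1}$ in at most one coordinate. Its *base* is $(x_1,\dots,x_m)$.

**PROPOSITION 1.** Let $d\ge2$, $k>m$ and $s\ge0$. Any $k$ points whose maximum has $F$-value at most $s$ can be ordered to form an $s$-chain. Moreover,
$$(2.3)\qquad P(M_{k,n}\le s)\le n^k(ds)^{k-m}.$$

PROOF. Given $i>m$ points, assign each coordinate to one point that attains the maximum in it. Since $2i>d$, some point receives at most one coordinate. Put that point last and repeat with the others. This proves the first assertion.

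Fix $t$ and a coordinate $l$. Apply (2.1) to the measure $\rho(\cdot)=\mu\{z:z_l\in\cdot\,,\ z_{l'}\le t_{l'}\text{ for }l'\ne l\}$, noting that $\rho((-\infty,z_l])\le F(t\vee z)$. Summing over $l$ gives
$$(2.4)\qquad\mu\{z:\ z\text{ exceeds $t$ in at most one coordinate},\ F(t\vee z)\le s\}\le ds .$$
Integrating out $X_k,X_{k-1},\dots,X_{m+1}$ in turn, we get for every Borel set $B$ of bases
$$(2.5)\qquad P((X_1,\dots,X_k)\text{ is an $s$-chain with base in }B)\le\mu^m(B)(ds)^{k-m}.$$
A union bound over ordered $k$-tuples yields (2.3). ∎

For exceptional pairs, (2.3) can be attained up to a constant at any one scale, but not at all scales by the same $F$.

**PROPOSITION 2.** Let $d=2m$ and $k=jm+r$, where $j\ge1$ and $1\le r<m$. For every $F$ and every $A>0$,
$$\sum_i P\big(M_{k,2^i}\le A\,2^{-ik/(k-m)}\big)<\infty .$$

PROOF. By (2.2) we may assume that the margins are uniform. Fix $n$, $s>0$ and $K\in\mathbb N$. Divide $(0,1]$ into $K$ equal half-open intervals, and $(0,1]^d$ into the corresponding $K^d$ cells. Let $\Gamma(x)$ be the cell containing $x$. Say that $z$ is *attached* to $x$ if, for some coordinates $l\ne l'$,
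$$x_l\le z_l\quad\text{and}\quad\mu\{y\in\Gamma(x):y_l\le z_l,\ y_{l'}\le x_{l'}\}\le s .$$
Fix $z$, $l$, $l'$ and a cell $\Gamma$. By (2.1), applied to $\rho(\cdot)=\mu\{y\in\Gamma:y_l\le z_l,\ y_{l'}\in\cdot\}$, the points $x\in\Gamma$ with this property have $\mu$-measure at most $s$. Hence $g(x)=\mu\{z:z\text{ is attached to }x\}$ satisfies $Eg(X_1)\le d^2K^ds$. Call $x$ *crowded* if $g(x)>K^{d+1}s$. The crowded points have measure at most $d^2/K$.

Let $B$ be the set of bases with at least one of the following properties:

(i) $F(x_1\vee\dots\vee x_m)\le s$, and some base point exceeds the maximum of the others in at most one coordinate;

(ii) in some coordinate, two base points fall in the same one of the $K$ intervals;

(iii) some base point is crowded.

Using (2.4) for (i), we find
$$(2.6)\qquad\mu^m(B)\le mds+(dm^2+md^2)/K .$$

Next let $Y=F(X_1\vee\dots\vee X_m)$. Repeat the proof of (2.5), using the bound $Y$ instead of $ds$ at the $i$-th point. This gives, for $m<i\le k$,
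$$(2.7)\qquad P((X_1,\dots,X_k)\text{ is an $s$-chain},\ X_i\le X_1\vee\dots\vee X_m)\le(ds)^{k-m-1}E[Y1_{\{Y\le s\}}].$$

Now consider an $s$-chain whose base is not in $B$, and in which no later point lies below $x_1\vee\dots\vee x_m$. Since (i) fails and $d=2m$, each base point is the strict maximum of the base in exactly two coordinates. We say that it *owns* them. Every coordinate has an owner.

Let $z$ be a later point of the chain. It exceeds $x_1\vee\dots\vee x_m$ in some coordinate $l$. Let $x$ be the owner of $l$, and let $l'$ be the other coordinate owned by $x$. Since (ii) fails, in each coordinate other than $l,l'$ the whole cell $\Gamma(x)$ lies below the owner of that coordinate. Therefore
$$\{y\in\Gamma(x):y_l\le z_l,\ y_{l'}\le x_{l'}\}\subset\{y:y\le x_1\vee\dots\vee x_k\},$$
so $z$ is attached to $x$.

There are $k-m>(j-1)m$ later points, so some base point has at least $j$ of them attached to it. That base point is not crowded. The probability that $X_1,\dots,X_n$ include a non-crowded point with $j$ others attached to it is at most $n^{j+1}(K^{d+1}s)^j$. Together with (2.5)-(2.7), this yields
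$$(2.8)\qquad P(M_{k,n}\le s)\le Cn^ks^{k-m}\Big(s+\frac1K+\frac{E[Y1_{\{Y\le s\}}]}{s}\Big)+K^{j(d+1)}n^{j+1}s^j ,$$
where $C$ depends only on $d$ and $k$.

Take $n=2^i$ and $s=s_i=An^{-k/(k-m)}$. Then
$$n^ks^{k-m}=A^{k-m},\qquad n^{j+1}s^j=A^jn^{-\gamma},\qquad\text{where }\gamma=\frac{m-r}{k-m}>0 .$$
With $K=\lceil n^{\gamma/(2j(d+1))}\rceil$, every term in (2.8) that does not involve $Y$ decreases geometrically in $i$. Finally, $s_{i+1}\le s_i/2$ implies $\sum_i(Y/s_i)1_{\{Y\le s_i\}}\le2$, so the terms involving $Y$ are summable as well. ∎

By monotonicity, (1.3) says that the sequence $2^{ik}a_{2^i}^{k-m}$ is summable (regular pairs) or bounded (exceptional pairs). If $M_{k,n}\le a_n$ for some $n\in[2^i,2^{i+1})$, then $M_{k,2^{i+1}}\le a_{2^i}$. The probabilities of these events are summable, by (2.3) for regular pairs and by Proposition 2 for exceptional ones. The Borel-Cantelli lemma gives the direct half of Theorem 1.

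We turn to the examples.

**PROPOSITION 3.** Let $d\ge2$ and $k>m$. There is $c_0=c_0(d,k)\in(0,1)$ with the following property. For every $s\in(0,1]$ there is a continuous df $G_s$ on $\mathbb R^d$, with bounded support, under which
$$(2.9)\qquad P(M_{k,n}<s)\ge c_0\min(1,n^ks^{k-m})\qquad\text{for all }n\ge k .$$
If $(d,k)$ is regular, $G_s=G^*$ can be chosen independently of $s$.

PROOF. Write $k=jm+r$ with $j\ge1$ and $0\le r<m$.

*Step 1: a balanced array.* We construct integers $e_{il}\in[0,k]$, indexed by labels $i\le k$ and directions $l\le m$, with the help of auxiliary integers $p_{il}$.

Give each label $i\le jm$ a direction $l(i)$, using every direction $j$ times. For these labels put
$$p_{il}=m1_{\{l=l(i)\}},\qquad e_{il}=k1_{\{l=l(i)\}}.$$
For $i=jm+v$ with $1\le v\le r$, let $p_{il}$ be the length of $((v-1)m,vm]\cap((l-1)r,lr]$, and put
$$e_{il}=1_{\{p_{il}>0\}}\sum_{jm<i'\le i}p_{i'l}.$$
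Every row of $(p_{il})$ has sum $m$, and every column has sum $k$.

For a non-empty set $J$ of labels we have $\max_{i\in J}e_{il}\ge\sum_{i\in J}p_{il}$. Indeed, if $J$ contains a label $i\le jm$ with $l(i)=l$, the left side equals $k$. Otherwise, consider the largest $i\in J$ with $p_{il}>0$, if there is one. Summing over $l$,
$$(2.10)\qquad\sum_{l=1}^m\max_{i\in J}e_{il}\ge m|J| .$$
For $i=jm+v$, let $l_0$ be the first $l$ with $p_{il}>0$. Then $l_0r>(v-1)m$, so $\sum_le_{il}=vm-(l_0-1)r<m+r\le k$. Thus
$$(2.11)\qquad\tau_i:=k-\sum_le_{il}\ge1\qquad\text{for }i>jm .$$

*Step 2: the distribution for $d=2m+1$.* For $\nu\in\mathbb N$, partition $[0,1)^m$ into half-open dyadic boxes with side $2^{-\nu e_{il}}$ in direction $l$. Call these the *$(i,\nu)$-boxes*. For fixed $i$ the partitions become finer as $\nu$ grows.

To generate $X$, choose a label $i$ uniformly from $\{1,\dots,k\}$ and, independently, $U$ uniformly from $(0,1)$.

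- If $i\le jm$, let coordinates $2l(i)-1$ and $2l(i)$ of $X$ be $U$ and $-U$. Let all other coordinates be $U-3$.
- If $i>jm$, choose, independently of $U$, a *level* $\nu\ge1$ with probability $2^{-\nu\tau_i}$, and then an $(i,\nu)$-box $\prod_l[u_l,v_l)$ uniformly at random. For $l\le m$, let coordinates $2l-1$ and $2l$ be $u_l+2^{-\nu k}U$ and $-v_l+2^{-\nu k}U$. Let the last coordinate be $2^{-\nu-1}(1+U)$.

By (2.11), the level probabilities add up to at most $1$. With the remaining probability no level is chosen, and all coordinates are set equal to $2+U$. The margins of $X$ have no atoms, so its df $G^*$ is continuous.

Fix $\nu$, put $\sigma=2^{-\nu k}$, and partition $[0,1)^m$ into $\sigma^{-m}$ cubes $R=\prod_l[y_l,y_l+\sigma)$. Each $R$ lies in exactly one $(i,\nu)$-box, denoted by $S_i(R)$. Put
$$t(R)=(y_1+\sigma,-y_1,\dots,y_m+\sigma,-y_m,2^{-\nu}).$$
Up to a null set, $X\le t(R)$ holds in exactly two situations:

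(a) $i\le jm$ and $U\in[y_{l(i)},y_{l(i)}+\sigma)$;

(b) $i>jm$, the level $\nu'$ is at least $\nu$, and the chosen box meets $R$.

To see (b), note that the last coordinate excludes the levels below $\nu$, and that for $\nu'\ge\nu$ all the endpoints involved are multiples of $2^{-\nu'k}$. In situation (b) the chosen box lies inside $S_i(R)$, which has volume $2^{-\nu(k-\tau_i)}$. Consequently
$$(2.12)\qquad G^*(t(R))\le\frac{jm\sigma}{k}+\frac1k\sum_{i>jm}2^{-\nu(k-\tau_i)}\sum_{\nu'\ge\nu}2^{-\nu'\tau_i}\le2\sigma .$$

*Step 3: second moments.* For $i\le jm$, say that $X$ *marks* an $(i,\nu)$-box $S$ if its label is $i$ and $U$ lies in the side of $S$ in direction $l(i)$. For $i>jm$, say that $X$ marks $S$ if its label, level and box are $i$, $\nu$ and $S$. In both cases this has probability $\sigma/k$. An observation that marks $S_i(R)$ lies below $t(R)$.

Take $k$ disjoint groups of $\lfloor n/k\rfloor$ observations each. Let $N_i(R)$ be the number of observations in group $i$ that mark the $(i,\nu)$-box $S_i(R)$, and set
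$$Z=\sum_R\prod_{i=1}^kN_i(R),\qquad\lambda=\lfloor n/k\rfloor\,\sigma/k .$$
Then $EZ=\sigma^{-m}\lambda^k$, and
$$E[N_i(R)N_i(R')]\le\lambda^2\big(1+\lambda^{-1}1_{\{S_i(R)=S_i(R')\}}\big).$$
The proportion of pairs $(R,R')$ with $S_i(R)=S_i(R')$ for all $i\in J$ equals $2^{-\nu\sum_l\max_{i\in J}e_{il}}$. By (2.10) this is at most $2^{-\nu m|J|}$. Expanding the product over the independent groups, we obtain
$$EZ^2\le(EZ)^2\sum_{J\subset\{1,\dots,k\}}(2^{-\nu m}/\lambda)^{|J|}=(EZ)^2(1+2^{-\nu m}/\lambda)^k .$$
By (2.12) and the Cauchy-Schwarz inequality,
$$P(M_{k,n}\le2\sigma)\ge P(Z>0)\ge2^{-k}\min(1,\lambda^k\sigma^{-m}).$$
Given $s$, take the least $\nu$ with $2\sigma<s$. Then $\sigma\ge2^{-k-1}s$ and $\lambda\ge n\sigma/(2k^2)$, and (2.9) follows.

*Step 4: the case $d=2m$.* Delete the last coordinate. Its only purpose was to exclude the levels below $\nu$. If $r=0$ there are no levels, so we again have one df for all $s$. If $r>0$, keep only the level $\nu$ determined by $s$, and treat all other levels as "no level chosen". Then (2.12) and Step 3 remain valid. ∎

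Let $\mathcal D$ be the set of $C^\infty$ probability densities on $\mathbb R^d$ which tend to $0$ at infinity together with all their derivatives. Give $\mathcal D$ the topology generated by the $L^1$ norm and the supremum norms of the derivatives of all orders $\ge0$. It is closed in a Fréchet space, so Baire's theorem applies. Smooth cut-offs show that the compactly supported members are dense. The strictly positive members form a dense $G_\delta$: positivity on a closed ball is an open condition, and one can always mix in a small Gaussian component.

The converse half of Theorem 1 therefore follows from

**PROPOSITION 4.** In the setting of Theorem 1, suppose that (1.3) fails. Then $P(M_{k,n}<a_n\text{ i.o.})=1$ for all densities in a dense $G_\delta$ subset of $\mathcal D$. For regular pairs the same holds under $G^*$.

PROOF. We may assume $0<a_n\le1$. For a df (or density) $G$, a sequence $b=\{b_n\}$ and $N\in\mathbb N$, let
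$$\pi_G(b,N)=P_G(M_{k,n}<b_n\text{ for some }n\ge N).$$
Suppose that $G_v\to G$ weakly, with $G$ continuous. Then $G_v\to G$ uniformly, and the samples can be coupled so as to converge almost surely. Each $M_{k,n}$ then converges almost surely, and Fatou's lemma gives
$$(2.13)\qquad\liminf_v\pi_{G_v}(b,N)\ge\pi_G(b,N).$$

Let $b$ be any non-increasing sequence in $(0,1]$ that violates (1.3), and let $N$ be given. For an exceptional pair, choose $n\ge\max(N,k)$ with $n^kb_n^{k-m}\ge1$. Then $G=G_{b_n}$ has $\pi_G(b,N)\ge c_0$. For a regular pair, apply (2.9) under $G^*$, with $s=b_{2^i}$, to the independent blocks $\{X_v:2^{i-1}<v\le2^i\}$. The lower bounds have infinite sum, so $P_{G^*}(M_{k,n}<b_n\text{ i.o.})=1$. This proves the last assertion of the proposition. In both cases, convolution with a narrow smooth bump and (2.13) produce a compactly supported $g\in\mathcal D$ with
$$(2.14)\qquad\pi_g(b,N)>c_0/2 .$$

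By (2.13), the set $O_N=\{f\in\mathcal D:\pi_f(a,N)>c_0/4\}$ is open. To see that it is dense, take a compactly supported $f_0\in\mathcal D$ and an integer $L\ge2$. Let $T_n$ be the time of the $n$-th success in Bernoulli trials with success probability $1/L$. Choose $N'\ge N$ such that
$$P(T_n\le2Ln\text{ for all }n\ge N')\ge1/2.$$
By monotonicity, $b_n=a_{2Ln}$ also violates (1.3). Take $g$ satisfying (2.14) for this $b$ and for $N'$. Dilations and translations leave $\pi_g$ unchanged. We may therefore assume that the derivatives of $g$ of orders $0,\dots,L$ are bounded by $1$, and that in every coordinate the support of $g$ lies strictly below that of $f_0$. Put
$$f=(1-1/L)f_0+g/L .$$

In a sample from $f$, the observations from the component $g$ form an i.i.d. sequence, independent of their arrival times $T_n$. At the maximum of any $k$ of them, the df of $f$ is $1/L$ times the df of $g$. So, when $T_n\le2Ln$, the variable $M_{k,2Ln}$ of the whole sample is at most the variable $M_{k,n}$ of this subsample. Hence $\pi_f(a,N)\ge\pi_g(b,N')/2>c_0/4$. Since $f\to f_0$ in $\mathcal D$ as $L\to\infty$, the set $O_N$ is dense.

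For $f\in\bigcap_NO_N$ we have $P(M_{k,n}<a_n\text{ i.o.})\ge c_0/4$. By the Hewitt-Savage law this probability is $1$. This proves Proposition 4, and with it Theorem 1. ∎

**PROOF OF THEOREM 2.** Orthants that are not extremely small are handled by a rough bound of a known type (cf. [2], [7]). We include its short proof.

**PROPOSITION 5.** There is $C=C(d)$ such that for every $F$, almost surely, for all large $n$ and all $t$ with $F(t)>0$,
$$n|F_n(t)-F(t)|\le C\big((nF(t)\Lambda)^{1/2}+\Lambda\big),\qquad\text{where }\Lambda=\log(e/F(t))+\log\log n .$$

PROOF. By (2.2) we may assume uniform margins. Let $0<\sigma\le1$ and $x\ge1$. Rounding the coordinates of $t\in[0,1]^d$ up to positive multiples of $1/\lceil d/\sigma\rceil$ raises $F(t)$ by at most $\sigma$. So $\{t\in[0,1]^d:F(t)\le\sigma\}$ is covered by at most $(2d/\sigma)^d$ sets $\{t\le u\}$ with $F(u)\le2\sigma$.

Fix such a $u$, with $p=F(u)>0$ (the case $p=0$ is trivial). Fix $i\le n$ and put $N=iF_i(u)$. For $t\le u$,
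$$i|F_i(t)-F(t)|\le|iF_i(t)-NF(t)/p|+|N-ip| .$$
By Bernstein's inequality, outside an event of probability $2e^{-x}$ we have $|N-ip|\le2(n\sigma x)^{1/2}+x$, and hence $N\le3n\sigma+2x$. Given $N$, apply Fact 1 to the observations below $u$. Outside an event of probability $Ce^{-x}$, it bounds the first term by $C(Nx)^{1/2}$ for all $t\le u$. Fact 3 (applied to finite sets of $t$, followed by a passage to the limit) and a union bound over $u$ now give
$$P\Big(\max_{i\le n}\sup_{F(t)\le\sigma}i|F_i(t)-F(t)|>C\big((n\sigma x)^{1/2}+x\big)\Big)\le C\sigma^{-d}e^{-x}.$$
Take $n=2^v$, $\sigma=2^{-h}$ and $x=1+dh+2\log v$. The right side is summable over $v\ge1$ and $h\ge0$, and the Borel-Cantelli lemma completes the proof. ∎

Choose $h_0$ so that $2^{-h_0}<e^{-e}$ and $q(\sigma)/\sigma^{1-\alpha}$ is non-increasing on $(0,2^{-h_0}]$. From now on $h\ge h_0$, and we write $\psi_h=\psi(2^{-h})$. The monotonicity gives
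$$(2.15)\qquad C^{-1}\psi_{h+1}\le\psi(\sigma)\le C\psi_h\qquad\text{for }2^{-h-1}\le\sigma\le2^{-h}.$$
Call a non-negative sequence *small* if it is summable (for regular pairs) or bounded (for exceptional pairs). By (2.15), condition (1.4) says that $\{\psi_h\}$ is small. The link with Theorem 1 is

**PROPOSITION 6.** For a non-negative sequence $w=\{w_h\}$ put
$$a_n(w)=\max\{2^{-h}:n^k2^{-h(k-m)}\le w_h\},\qquad\max\emptyset=0 .$$
Then $\{a_n(w)\}$ is non-increasing, and it satisfies (1.3) if and only if $w$ is small.

PROOF. Monotonicity is clear. Condition (1.3) says that $y_i=2^{ik}a_{2^i}(w)^{k-m}$, $i\ge0$, is small. The terms $y_i$ with $a_{2^i}(w)=2^{-h}$ grow geometrically and are at most $w_h$, so their sum is at most $2w_h$. Hence $y$ is small if $w$ is.

Conversely, the terms $w_h<2^{-h(k-m)}$ have finite sum. For any other $h$, let $i(h)$ be the largest $i\ge0$ with $2^{ik}2^{-h(k-m)}\le w_h$. Then
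$$2^{-h}\le a_{2^{i(h)}}(w)\quad\text{and}\quad w_h<2^k\,2^{i(h)k}\,2^{-h(k-m)}.$$
So the $w_h$ with $i(h)=i$ have sum at most $2^{k+1}y_i$. Hence $w$ is small if $y$ is. ∎

Write $\kappa_n=(n/(2\log\log n))^\alpha$. Both halves of the proof use the identity
$$(2.16)\qquad\Big(\frac{\kappa_n}{nq(\sigma)}\Big)^{k/(1-\alpha)}=\frac{\psi(\sigma)}{n^k\sigma^{k-m}}\Big(\frac{\log\log(1/\sigma)}{2\log\log n}\Big)^{k\alpha/(1-\alpha)}.$$

Suppose that (1.4) holds, and let $F$ be arbitrary. The main point is to show that
$$(2.17)\qquad\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{F(t)\le\eta}|W_n(t)|=0\qquad\text{a.s.}$$
By (2.15), $\psi$ is bounded near $0$. Since $m\ge1$, there is $\theta\in(0,1-\alpha)$ with $q(\sigma)\ge c\sigma^\theta$ on $(0,1]$. Choose $\varepsilon>0$ with $(1+\varepsilon)\theta<1-\alpha$.

For $F(t)\ge n^{-1-\varepsilon}$ and large $n$, Proposition 5 gives
$$|W_n(t)|\le C\Big(\frac{\log\log n}{n}\Big)^{1/2-\alpha}F(t)^{1/2-\theta}\Big(\log\frac e{F(t)}\Big)^{1/2}+Cn^{\alpha-1+(1+\varepsilon)\theta}\log n .$$
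The second term tends to $0$. If $\alpha<1/2$, the first term is at most $Cn^{\alpha-1/2}\max(1,n^{(1+\varepsilon)(\theta-1/2)})\log n$, which also tends to $0$. If $\alpha=1/2$, then $\theta<1/2$, and the supremum of the first term over $F(t)\le\eta$ tends to $0$ with $\eta$.

Now let $F(t)<n^{-1-\varepsilon}$. Choose an integer $L$ with $\varepsilon L>(1+\varepsilon)m+1$. By (2.3) and the Borel-Cantelli lemma, almost surely for all large $n$,
$$M_{L,n}>n^{-1-\varepsilon}\quad\text{and}\quad M_{k,n}>n^{-k-2}.$$
The first inequality gives $n|F_n(t)-F(t)|\le L$. If $W_n(t)\ne0$, then $\sigma=F(t)\ge M_{k,n}$, so for large $n$ the last factor in (2.16) is at most $1$. Thus
$$(2.18)\qquad|W_n(t)|\le L\Big(\frac{\psi(\sigma)}{n^k\sigma^{k-m}}\Big)^{(1-\alpha)/k}.$$
Fix $\lambda>0$ and put $w_h=\psi_h/\lambda$. By Proposition 6 and Theorem 1, almost surely $M_{k,n}>a_n(w)$ for all large $n$. If $\sigma\in(2^{-h-1},2^{-h}]$, it follows that $2^{-h}>a_n(w)$, and so $\psi_h<\lambda n^k2^{-h(k-m)}$. By (2.15), the right side of (2.18) is then at most $C\lambda^{(1-\alpha)/k}$, with $C$ independent of $\lambda$. Since $\lambda$ is arbitrary, (2.17) is proved.

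On $\{F(t)\ge\eta\}$ the weight is bounded away from $0$, and the truncation in (1.1) is eventually inactive. For $\alpha<1/2$, Fact 2 and (2.17) therefore give $\sup_t|W_n(t)|\to0$ a.s. For $\alpha=1/2$, every $f\in H_F$ satisfies $|f|\le F^{1/2}$. Hence, in the supremum norm and for large $n$,
$$\Big\|W_n-\frac f{q(F)}\Big\|\le\frac{\|\xi_n-f\|}{\inf_{[\eta,1]}q}+\sup_{F(t)\le\eta}|W_n(t)|+C\eta^{1/2-\theta}.$$
By (2.17), almost surely $W_n\to f/q(F)$ along every subsequence on which $\xi_n\to f\in H_F$. The strong law now follows from Fact 2.

Finally, suppose that (1.4) fails. For $\lambda\in\mathbb N$ put $w_h=\min(\psi_h/\lambda,h)$ and $a_n=a_n(w)$. The sequence $w$ is not small, so $\{a_n\}$ violates (1.3). By Proposition 4 and Baire's theorem, there is one strictly positive density in $\mathcal D$ under which, almost surely, for every $\lambda$,
$$M_{k,n}<a_n\quad\text{for infinitely many }n.$$
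(For regular pairs $G^*$ also has this property.)

Take such an $n\ge3$ and write $a_n=2^{-h}$. Then $(na_n)^k\le h2^{-hm}\le1$ and $\psi(a_n)\ge\lambda n^ka_n^{k-m}$. Since $F$ is continuous, the orthant attaining $M_{k,n}$ can be enlarged to give a point $t$ with $F(t)=a_n$ and $nF_n(t)\ge k\ge2$. At this point $n(F_n(t)-F(t))\ge1$. As $a_n\le1/n$, (2.16) yields
$$W_n(t)\ge(2^{-k}\lambda)^{(1-\alpha)/k}.$$
Since $\lambda$ is arbitrary, (1.5) follows. ∎

**PROOF OF COROLLARY 1.** For exceptional pairs, apply Theorem 1 with $a_n^{k-m}=An^{-k}$, $A=1,2,\dots$. For regular pairs, apply it with $a_n^{k-m}=(n^k\log n\,\log\log n)^{-1}$ for large $n$. ∎

**PROOF OF COROLLARY 2.** Here $\psi(\sigma)=(\log(1/\sigma))^{-\beta k/(1-\alpha)}$ near $0$, so the stated conditions on $\beta$ are exactly (1.4). ∎
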